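# Who Is Protected Against Whom? One-Sided and Cross-Group Fairness in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph, Kearns, Morgenstern, Neel and Roth study linear bandits in which no action may be favored over a better one. They remark that this requirement could be imposed only across groups, or only in one direction. We determine, up to logarithmic factors, the minimax regret under these relaxations, which we encode by a directed graph recording who is protected against whom. With finitely many actions the regret is $\tilde\Theta(\sqrt{b\,dT})$, where $b$ is a graph parameter that we call the broom number. On convex bodies, a directed cycle can force linear regret, while an acyclic graph of height $\ell$ gives worst-case regret $\tilde\Theta(\ell d^{3/2}\sqrt T)$, with no gap assumption. Protecting two groups from each other is thus as expensive as protecting everyone. Protecting one group costs a factor of $\sqrt k$ with $k$ actions, and a factor of $\sqrt d$ on convex bodies.

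## 1 Introduction

A lender or employer who learns from its own decisions has to experiment, and an experiment may pass over a good applicant in favor of a worse one. Weakly meritocratic fairness [JKMR16] forbids this: in every round, the better of two applicants must have at least as large a chance of selection. Joseph et al. [JKMNR16] study this constraint for linear rewards in $d$ dimensions. They obtain regret $\tilde O(dk\sqrt T)$ with $k$ applicants per round. For convex choice sets they obtain a bound that depends on the gap between the two best extreme points, and they show that no sublinear bound holds uniformly, even on a square.

Many commitments are narrower. An employer may promise only that members of a protected class will not be passed over for weaker applicants outside it, or it may have several ranked preference categories. Immediately after their definition, Joseph et al. point out that it accommodates cross-group and one-sided variants, but they analyze only the constraint on all pairs. We ask what the narrower promises cost.

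The direction of the constraints turns out to matter much more than their number. In Section 3 we characterize the regret for every directed graph of constraints on finitely many actions. In Section 4 we show that every acyclic system of protections admits $\sqrt T$ regret on every convex body, whatever the shapes of the groups. Section 5 shows that the resulting rate, including its exponent $d^{3/2}$, is optimal. Section 6 shows that acyclicity cannot be dropped. Table 1 collects the results.

| Protection between groups | At most $k$ options | Convex body |
|---|---|---|
| None [CLRS11, DHK08] | $\sqrt{dT}$ | $d\sqrt T$ |
| One-sided | $\sqrt{kdT}$ | $d^{3/2}\sqrt T$ |
| Acyclic, height $\ell$ | $\sqrt{k\min(k,\ell)\,dT}$ | $\ell d^{3/2}\sqrt T$ |
| Contains a cycle | $k\sqrt{dT}$ | $T$ |

*Table 1. Minimax regret for large $T$, up to logarithmic factors, in the worst case over choice sets and group memberships. The convex lower bound for height $\ell$ assumes $d\gtrsim\log(2\ell)$.*

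Two effects account for these rates. The first is *chaining*, familiar from [JKMR16]: playing one action forces us to play a slightly worse one, which forces another, and so on. The second is *dilution*: playing an informative action forces us to play many uninformative ones equally often. One-sided fairness removes long chains but leaves dilution.

### 1.1 Related Work and Discussion of the Fairness Definition

The closest work is [JKMNR16]. Its upper bounds apply to every graph of constraints, and are the best we know of for our setting. Zhang and Wang [ZW26] find the optimal rate for all-pairs fairness with i.i.d. contexts under margin and coverage conditions. Grazzi et al. [GAFCP22] also bring groups into meritocratic bandits, but they redefine merit as rank within a group. Xue et al. [XWJZY26] impose a Lipschitz constraint across contexts. We keep the original notion of merit and the original inequality, and vary only the pairs to which it applies. As in [JKMNR16], the guarantee is only as meaningful as the rewards that define merit.

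Several of our tools are borrowed. Splitting data into stages to obtain independence is due to Auer [A02] and Chu et al. [CLRS11]. Gaussian width was used to design linear bandit experiments in [KJKJ20]. We bound it using Bizeul's theorem [B26], which sharpens one of E. Milman [M15]. Our lower bounds develop the chaining arguments of [JKMR16, JKMNR16]. Classifying regret by a graph parameter is in the spirit of work on feedback graphs [ACDK15], although our arcs constrain probabilities and reveal no rewards.

## 2 Model

Let $\beta\in\mathbb R^d$ be unknown, with $d\ge2$. In round $t\le T$ the algorithm sees a choice set $C_t$, draws one action $x_t$ from a distribution $\pi_t$ on it, and observes $\langle\beta,x_t\rangle+\eta_t$. The noise is i.i.d., centered and 1-sub-Gaussian. In our lower bounds it is standard Gaussian. There are two settings.

- **Finite.** The sets $C_t$ are fixed in advance and have at most $k$ actions each. The actions and $\beta$ have Euclidean norm at most 1.
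- **Convex.** Every $C_t$ equals a known convex body $K$, and $|\langle\beta,x\rangle|\le1$ on $K$.

**Regret.** We measure performance by
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_{x\in C_t}\langle\beta,x\rangle-\langle\beta,x_t\rangle\Big).$$

**Fairness.** Each action belongs to a known group. In the convex setting the groups are arbitrary Borel sets partitioning $K$, and some may be empty. The groups are the vertices of a finite directed *protection graph* $G$, with loops allowed. Action $x$ is *protected against* action $y$ if $G$ has an arc from the group of $x$ to the group of $y$.

Following [JKMNR16], a distribution is the sum of a discrete part with mass function $p$ and a continuous part with density $f$.

**Definition 1.** A distribution is *fair for $\beta$* if $p(x)\ge p(y)$ and $f(x)\ge f(y)$ whenever $x$ is protected against $y$ and $\langle\beta,x\rangle\ge\langle\beta,y\rangle$. An algorithm is *$\delta$-fair* if, for every admissible $\beta$, with probability at least $1-\delta$ all of $\pi_1,\dots,\pi_T$ are fair for $\beta$.

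A single vertex with a loop gives the definition of [JKMNR16]. Two opposite arcs give its cross-group variant, and a single arc gives its one-sided variant. The *height* $\ell$ of $G$ is the largest number of arcs in a directed walk, so $\ell=\infty$ exactly when $G$ has a cycle.

Throughout, $\delta\le1/8$, and $C,C_0,C_1$ denote absolute constants.

## 3 Finite Action Spaces: The Broom Number

Let $\Gamma_t$ be the digraph on $C_t$ with an arc $x\to y$ whenever $x\ne y$ and $x$ is protected against $y$.

**Definition 2.** A *broom* in a digraph $\Gamma$ consists of a directed path $q_1\to\dots\to q_m$ with $m\ge1$, called the handle, and a vertex set $H$, called the head. The head meets the handle exactly in $q_1$, and each of its vertices can reach $q_1$ inside $H$. The *broom number* $b(\Gamma)$ is the largest value of $m|H|$.

The handle measures chaining and the head measures dilution.

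**Theorem 1.**

(a) The polynomial-time algorithm BroomFair is $\delta$-fair. With $b=\max_t b(\Gamma_t)$, it has
$$R(T)=O\big(\sqrt{b\,dT}\,\log^{5/2}(kT/\delta)\big).$$

(b) Let $\Gamma$ be any loopless digraph with at least one arc, and let $T\ge b(\Gamma)d^2$. There are choice sets with $\Gamma_t=\Gamma$ for all $t$ on which every $\delta$-fair algorithm has $R(T)=\Omega(\sqrt{b(\Gamma)\,dT})$ for some $\beta$.

For example, protecting $k-1$ applicants against a single one gives $b=k$, while protecting that one against all the others gives $b=2$. A directed path and the complete digraph both have $b=\lfloor(k+1)^2/4\rfloor$, so $k-1$ constraints can cost as much as all $k(k-1)$.

**Corollary 1.** Suppose $G$ has height $\ell\ge1$ and up to $k\ge2$ actions arrive per round, from any mix of groups. For $T\ge k^2d^2$, the minimax regret is $\tilde\Theta(\sqrt{k\min(k,\ell)\,dT})$.

For choice sets fixed in advance, this improves the bound of [JKMNR16] by $\sqrt d$ for all-pairs fairness and by $\sqrt{kd}$ for one-sided fairness.

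We outline the argument here. Pseudocode and complete proofs of all results are in the Appendix. BroomFair takes a nearly optimistic action and plays uniformly on the actions that can reach it along arcs not yet ruled out by confidence intervals. In a spanning tree of this set, each interval contributes to the regret once for each vertex in its subtree. The broom number controls the squares of these subtree sizes, so Cauchy–Schwarz bounds the regret by the information gained. The algorithm never computes $b$.

## 4 Fair Algorithms for Convex Action Sets

**Theorem 2.** Let $G$ have height $1\le\ell<\infty$. For every convex body and every partition into groups, the algorithm StairFair is $\delta$-fair and has
$$R(T)=O\Big(\ell\,d^{3/2}\sqrt{T\log(dT/\delta)}\Big).$$

No gap or eigenvalue appears in the bound. It holds on the square, where all-pairs fairness allows no uniform sublinear bound, and on the disc, where the gap is always zero. We make no claim about running time.

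StairFair explores uniformly on a cap of estimated near-optimal actions, lowering the cutoff by one small step for each level of protection. The steps absorb the estimation error, which gives fairness. The cap is $d$ times deeper than all the steps together, so the steps enlarge its volume by a factor of at most $e$, which prevents dilution. Reaching accuracy $w$ takes about $d^2/w^2$ rounds, each with regret about $d\ell w$. The algorithm then commits to one action with regret $O(\ell w)$, and $w\approx\sqrt{d^3/T}$ balances the two costs.

## 5 A Matching Lower Bound for Fair Algorithms

Exploring at $d$ times the final regret looks wasteful, but it cannot be avoided.

**Theorem 3.** Let $G$ have height $1\le\ell<\infty$, and let $d\ge C_0\ln(2\ell)$. There is a polytope in $\mathbb R^d$, partitioned into groups, on which for every $T\ge\ell^2d^5$ every $\delta$-fair algorithm has
$$R(T)=\Omega\Big(\ell\,\big(d/\log(d\ell)\big)^{3/2}\sqrt T\Big)$$
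for some $\beta$. For $\ell=1$ the two groups are separated by a hyperplane.

The polytope is essentially a product of two pyramids. In the first, volume grows exponentially with distance from the optimum, so a small forced lowering of the cutoff causes severe dilution. In the second, the algorithm must decide between the base and the apex. The most protected group lies in a thin slab along that base and reveals almost nothing about this decision. A fair algorithm can therefore learn the answer only far from the optimum.

## 6 Cycles: Impossibility Result

**Theorem 4.** If $G$ has a cycle, then $[0,1]^d$ can be partitioned into parallel slabs so that, for every $T$, every $\delta$-fair algorithm has $R(T)\ge 5T/32$ for some $\beta$.

This adapts the zigzag argument of [JKMNR16] for the square. A chain can travel around the cycle indefinitely, losing a little reward on each trip, until it covers the whole cube.

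## 7 Appendix

In the upper bounds we assume $\delta\le1/T$, replacing $\delta$ by $\delta/T$ if necessary. Failure events then contribute at most 2 to the regret.

### 7.1 A Change of Measure

**Lemma 1.** Stop a $\delta$-fair algorithm at a stopping time $\tau$, after it announces $\pi_\tau$ but before it plays. Write $\tau=T+1$ if it is never stopped. With standard Gaussian noise, the KL divergence between the stopped transcripts under $\beta$ and $\beta'$ is
$$\tfrac12\,\mathbb E_\beta\sum_{t<\tau}\mathbb E_{x\sim\pi_t}\langle\beta-\beta',x\rangle^2 .$$
If this is at most $1/32$, then the probabilities of any event in the stopped transcript differ by at most $1/8$. In that case, under $\beta$, the probability that $\tau\le T$ and $\pi_\tau$ is unfair for $\beta$ or for $\beta'$ is at most $3/8$.

*Proof.* The first two claims are the chain rule and Pinsker's inequality. The last probability is at most $\delta+(\delta+1/8)$. ∎

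### 7.2 Proofs from Section 3

Put $M=\lceil\log_4(kT)\rceil+1$, $J=\lceil\log_2\sqrt T\rceil+1$, and $\alpha=1+\sqrt{2\ln(2kTMJ/\delta)}$. Each stage $i\le MJ$ keeps its own data set, initially empty. Its design matrix $X_i$ and rewards $Y_i$ define $V_i=I+X_i^\top X_i$ and $\hat\beta_i=V_i^{-1}X_i^\top Y_i$.

> **BroomFair, round $t$.** Set $[L_x,U_x]=[-1,1]$ and $W_x=2$ for all $x\in C_t$. For $i=1,\dots,MJ$:
>
> 1. Let $w_x=\alpha\|x\|_{V_i^{-1}}+T^{-1/2}$.
> 2. Call an arc $x\to y$ *live* if $U_x\ge L_y$. Let $S_z$ consist of $z$ and all actions with a live path to $z$, and let $Q_z=\sum_{x\in S_z}W_x^2$. Call $z$ *eligible* if $U_z+W_z\ge\max_xU_x$.
> 3. If some eligible $z$ has $\sum_{x\in S_z}w_x^2\ge Q_z/16$, take the first such $z$. Play uniformly from $S_z$, store the observation in stage $i$ only, and end the round.
> 4. Otherwise *pass* the stage: for every $x$, set $L_x\leftarrow\max(L_x,\langle\hat\beta_i,x\rangle-w_x)$, $U_x\leftarrow\min(U_x,\langle\hat\beta_i,x\rangle+w_x)$ and $W_x\leftarrow\min(W_x,2w_x)$.
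>
> If every stage is passed, play uniformly from $C_t$ and store nothing.

Note that $U_x-L_x\le W_x$ always holds. Call a round *valid* if every interval $[L_x,U_x]$ computed in it contains $\langle\beta,x\rangle$. Validity is determined before the action is drawn.

**Lemma 2.** With probability at least $1-\delta$, all rounds are valid.

*Proof.* Draw independent noises $\eta_{t,i}$ in advance, and use $\eta_{t,i}$ if round $t$ ends at stage $i$. Also draw one sampling seed per round in advance. This does not change the law of the process.

Steps 1–3 of stage $i$ use only rewards stored in earlier stages. By induction on $i$ and then on $t$, the rounds and actions stored in stage $i$ are functions of the seeds and the noises $\eta_{\cdot,i'}$ with $i'<i$. Conditionally on these, stage $i$ has a fixed design and independent noise $\eta$. Now
$$\langle\hat\beta_i-\beta,x\rangle=x^\top V_i^{-1}X_i^\top\eta-x^\top V_i^{-1}\beta .$$
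The first term is sub-Gaussian with variance proxy at most $\|x\|^2_{V_i^{-1}}$. The second has magnitude at most $\|x\|_{V_i^{-1}}$. A union bound over rounds, stages and actions completes the proof. ∎

**Lemma 3.** A valid round does not pass every stage.

*Proof.* Within a round, each $Q_z$ is nonincreasing and lies in $[4/T,4k]$. It falls by a factor of at least 4 whenever a stage is passed with $z$ eligible. Hence no action is eligible in $M$ passed stages.

Let $\mu^*$ be the best mean reward in the round. The excess $\max_xU_x-\mu^*$ is nonincreasing and lies in $[0,2]$. Consider $M$ consecutive passed stages during which it moves from $e_0$ to $e_1$, and let $z$ maximize $U$ at their end. Throughout these stages $U_z\ge\mu^*+e_1$ and $W_z\ge U_z-L_z\ge e_1$. If $e_1>e_0/2$, then $z$ was eligible in all of them, which is impossible.

So the excess halves every $M$ stages, and it is at most $2/\sqrt T$ after $M(J-1)$ stages. Since $W_x\ge2/\sqrt T$, the optimal action is eligible from then on. The last $M$ stages therefore cannot all be passed. ∎

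**Lemma 4.** Consider a tree in $\Gamma_t$ with vertex set $S$ and all arcs directed toward its root. Let $n_v$ count the vertices whose path to the root contains $v$. Then $\sum_vn_v^2\le B|S|$, where $B=b(1+\ln k)$.

*Proof.* If the path from $v$ to the root has $j$ vertices, then this path and the subtree at $v$ form a broom, so $n_v\le b/j$. Therefore
$$\sum_vn_v^2=\sum_{x\in S}\ \sum_{v\in\mathrm{path}(x)}n_v\le|S|\sum_{j\le k}\frac bj\le B|S|.\qquad∎$$

**Proof of Theorem 1(a).** Consider a valid round. By Lemma 3, it plays uniformly from some $S_z$. If $y\in S_z$, $x\to y$ and $\langle\beta,x\rangle\ge\langle\beta,y\rangle$, then the arc is live, so $x\in S_z$. The round is therefore fair, and Lemma 2 gives $\delta$-fairness.

Take a spanning tree of $S_z$ made of live arcs directed toward $z$. Along a live arc $x\to y$ we have $L_x\ge U_x-W_x\ge L_y-W_x$. Hence $L_x\ge U_z-\sum_{v\in\mathrm{path}(x)}W_v$. Eligibility gives $\mu^*\le U_z+W_z$, so the regret of $x$ is at most $2\sum_{v\in\mathrm{path}(x)}W_v$.

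Let $\omega_t$ be the width $w_{x_t}$ at the stage where round $t$ ends, or 0 if all stages are passed. By Cauchy–Schwarz, Lemma 4 and the test in step 3, the conditional expected regret of a valid round is at most
$$\frac2{|S_z|}\sum_vn_vW_v\le2\sqrt{\frac{BQ_z}{|S_z|}}\le8\sqrt{B\,\mathbb E[\omega_t^2\mid\text{past}]}.$$

By the elliptical potential lemma [APS11, Lemma 11], the values $\|x_t\|^2_{V_i^{-1}}$ over the rounds stored in stage $i$ sum to at most $2d\ln(1+T)$. Thus $\sum_t\omega_t^2\le4\alpha^2MJd\ln(1+T)+2$ on every run. A second application of Cauchy–Schwarz gives
$$R(T)\le8\sqrt{BT\big(4\alpha^2MJd\ln(1+T)+2\big)}+2.\qquad∎$$

**Proof of Theorem 1(b).** Take a broom with $m|H|=b=b(\Gamma)\ge2$. We may assume $|H|\ge2$. Otherwise $m\ge2$, and we can start the handle at $q_2$ with head $\{q_1,q_2\}$, since $2(m-1)\ge m$.

Use $d-1$ blocks of $n=\lfloor T/(d-1)\rfloor\ge bd$ rounds, and put $\gamma=\frac14\sqrt{|H|/(mn)}$. In block $j$, give $q_i$ the features
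$$\sqrt2\,\gamma\lfloor i/2\rfloor\,e_d+\mathbf 1[i\text{ odd}]\,e_j/\sqrt2 .$$
All other actions, including those in leftover rounds, have features 0. (If groups must be determined by features, add a coordinate that records the group and has coefficient zero.) For $\sigma\in\{0,1\}^{d-1}$ let
$$\beta=e_d/\sqrt2+\sqrt2\,\gamma\sum_j\sigma_je_j .$$
The norm constraints hold because $m\gamma\le1/4$ and $d\gamma^2\le1/16$. In block $j$, the reward of $q_i$ is $\gamma\lfloor i/2\rfloor$ if $\sigma_j=0$, and $\gamma\lceil i/2\rceil$ if $\sigma_j=1$.

Each arc of the handle is a tie for one value of $\sigma_j$, and the whole head is tied when $\sigma_j=0$. A distribution that is fair for both values therefore satisfies
$$\pi(v)\ge\pi(q_1)\ge\dots\ge\pi(q_m)\qquad\text{for all }v\in H. \tag{1}$$
In particular, it gives the handle mass at most $m/|H|$. Pick $q_0\in H\setminus\{q_1\}$. When $\sigma_j=1$, Chebyshev's sum inequality bounds the mean reward under (1) by the average reward of $q_0,\dots,q_m$, which is at most $\frac23\gamma\lceil m/2\rceil$. The regret under (1) is then at least $m\gamma/6$.

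Fix the other coordinates of $\sigma$. Stop at the first violation of (1) in block $j$, or when that block is over. Earlier blocks do not depend on $\sigma_j$, so the divergence in Lemma 1 is at most $n\gamma^2m/(2|H|)=1/32$. Hence, when $\sigma_j=1$, (1) holds throughout the block with probability at least $5/8$. The expected regret in the block is then at least $\frac58nm\gamma/6=\Omega(\sqrt{bn})$. Averaging over uniform $\sigma$ and summing over blocks gives $\Omega(\sqrt{bdT})$. ∎

**Proof of Corollary 1.** Every broom has $m\le\min(k,\ell+1)$ and $|H|\le k$. Conversely, take a walk $g_0\to\dots\to g_m$ in $G$ with $m=\min(\ell,\lfloor k/2\rfloor)$. One action for each of $g_1,\dots,g_m$ and $k-m$ actions from $g_0$ form a broom with $m|H|\ge mk/2$. Now apply Theorem 1. ∎

### 7.3 Proofs from Section 4

Let $h(x)\in\{0,\dots,\ell\}$ be the number of arcs in a longest path of $G$ starting at the group of $x$. If $x$ is protected against $y$, then $h(x)\ge h(y)+1$. Write $\Delta(x)=\max_{z\in K}\langle\beta,z-x\rangle$, and define $\hat\Delta$ in the same way from the current estimate $\hat\beta$. Put $\Lambda=C_1\ln(dT/\delta)$ with $C_1$ large, and $w_*=\sqrt{d^3\Lambda/T}$.

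> **StairFair.** Start with $\hat\beta=0$ and $w=2$. While $w>w_*$ and rounds remain, run a phase:
>
> 1. Let $P=\{x\in K:\hat\Delta(x)\le2d\ell w\}$ and $S=\{x\in K:\hat\Delta(x)\le2d\ell w+2wh(x)\}$.
> 2. Play uniformly from $S$ for $\lceil d^2\Lambda/w^2\rceil$ rounds.
> 3. Fit an affine function by least squares to this phase's observations in $P$. Replace $\hat\beta$ by its slope, and halve $w$.
>
> In all remaining rounds, play one point that maximizes $h$ over $S'=\{x\in K:\hat\Delta(x)<w+2wh(x)\}$.

The set $S'$ contains the maximizers of $\langle\hat\beta,\cdot\rangle$, so it is nonempty. Its strict inequality allows a measurable choice of the final point from a fixed countable set that is dense in every group.

**Lemma 5.** Let $P\subset\mathbb R^d$ be a convex body and $\delta'\le1/2$. Given rewards at $N\ge Cd^2\ln(d/\delta')$ independent uniform points of $P$, the slope $\beta'$ of the affine least squares fit satisfies, with probability at least $1-\delta'$,
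$$\sup_{x,y\in P}|\langle\beta'-\beta,x-y\rangle|\le Cd\sqrt{\ln(d/\delta')/N}.$$

*Proof.* The statement is invariant under affine maps, so assume that the uniform distribution on $P$ has mean 0 and identity covariance. Such a body has two known properties.

- It lies in the centered ball of radius $d+1$ [KLS95, Theorem 4.1].
- Its Gaussian width $\mathcal W(P)=\mathbb E\sup_{x\in P}\langle g,x\rangle$, where $g\sim N(0,I)$, is at most $Cd\sqrt{\ln d}$ [B26, Theorem 1.1].

The vectors $z_i=(1,x_i)$ have identity second moment and norm at most $d+2$. By the matrix Chernoff bound [Tr15], $\sum_iz_iz_i^\top\succeq\frac N2I$ except with probability $(d+1)e^{-N/(8(d+2)^2)}$. Conditionally on such a design, $\langle\beta'-\beta,x-y\rangle$ is sub-Gaussian with variance proxy $2\|x-y\|^2/N$.

For a process with these increments, Talagrand's comparison inequality [V18, Theorems 8.5.5 and 8.6.1] bounds the supremum by $C(\mathcal W(P)+u\operatorname{diam}P)/\sqrt N$, except with probability $2e^{-u^2}$. Take $u=\sqrt{\ln(4/\delta')}$. ∎

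Call an estimate *$w$-accurate* if
$$|\hat\Delta(x)-\Delta(x)|\le\max\Big(w,\frac{\Delta(x)}{8d\ell}\Big)\qquad\text{for all }x\in K.$$

**Lemma 6.** With probability at least $1-\delta$, the estimate is $w$-accurate at the start of every phase and when the final point is chosen.

*Proof.* The initial estimate is 2-accurate because $\Delta\le2$. Consider a completed phase that starts with a $w$-accurate estimate.

The set $S$ contains $P$, and it lies in the dilate of $P$ by the factor $1+1/d$ about a maximizer of $\langle\hat\beta,\cdot\rangle$. Hence $\operatorname{vol}P\ge\operatorname{vol}S/e$. By a Chernoff bound, at least a quarter of the samples land in $P$, except with probability $\delta/(2T)$. Given their number, these samples are independent and uniform on $P$. For $C_1$ large, Lemma 5 shows that, except with a further probability $\delta/(2T)$, the new estimate $\beta'$ satisfies
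$$|\langle\beta'-\beta,x-y\rangle|\le w/16\qquad\text{for all }x,y\in P.$$

Let $x^*$ be optimal and put $\epsilon(x)=\langle\beta'-\beta,x-x^*\rangle$. By $w$-accuracy, $P$ contains $\{\Delta\le d\ell w\}$. Contracting any $x\in K$ toward $x^*$ until it enters this set gives
$$|\epsilon(x)|\le\max\Big(\frac w{16},\frac{\Delta(x)}{16d\ell}\Big).$$
The new estimated gap of $x$ is $\Delta(x)-\epsilon(x)+\max_{z\in K}(\epsilon(z)-\Delta(z))$, and the last term lies in $[0,w/16]$. The new error is thus at most $\max(w/8,\Delta(x)/(8d\ell))$, so $\beta'$ is $w/2$-accurate. A union bound over at most $T$ phases finishes the proof. ∎

**Proof of Theorem 2.** Work on the event of Lemma 6. Every $y$ in $S$ or $S'$ has $\hat\Delta(y)\le4d\ell w$. It follows that $\Delta(y)\le8d\ell w$, since otherwise accuracy would give $\hat\Delta(y)\ge\Delta(y)/2>4d\ell w$. So the estimation error is at most $w$ at $y$, and also at every $x$ with $\Delta(x)\le\Delta(y)$.

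If such an $x$ is protected against $y$, then
$$\hat\Delta(x)-2wh(x)\le\hat\Delta(y)+2w-2w\big(h(y)+1\big)=\hat\Delta(y)-2wh(y).$$
Thus $y\in S$ implies $x\in S$, and exploration is fair. Likewise $y\in S'$ implies $x\in S'$ with $h(x)>h(y)$. No such $x$ can exist for the final point, so playing that point is fair too.

An exploration round has regret at most $5d\ell w$, so a phase costs at most $10\ell d^3\Lambda/w$. All phases together cost at most $20\ell d^3\Lambda/w_*$. The final point has regret at most $(2\ell+2)w_*$ per round. Both contributions are $O(\ell\sqrt{d^3\Lambda T})$. ∎

### 7.4 Proofs from Section 5

**Parameters.** Set
$$m=\Big\lfloor\frac{d-3}2\Big\rfloor,\quad L=\ln(2\ell m^6),\quad\rho=\frac{2L}m,\quad s=\frac\ell{8\rho},\quad r=\frac1{20\sqrt{\rho^3T}}.$$
Taking $C_0$ large makes $m$ exceed any given absolute constant and ensures $1/m\le\rho\le1/16$. In particular $s\ge2\ell$.

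**The body.** Let $K$ consist of the points $(u,z,a,z',c)$ with
$$u,a,c\in[0,1],\qquad z\in[-u,u]^m,\qquad z'\in[-(1-a),1-a]^m.$$
If $d$ is even, add an unused coordinate in $[0,1]$. We call $u$ the *depth* and write $z=u\zeta$, with $\zeta\in[-1,1]^m$ chosen arbitrarily when $u=0$.

Let $\lambda$ be the uniform probability measure on $K$, and take densities with respect to it. Under $\lambda$, the variables $u,\zeta,a,c$ are independent. The depth has density $(m+1)u^m$, both $\zeta$ and $c$ are uniform, and $\lambda(a>t)=(1-t)^{m+1}$.

**The groups.** We place $K_\ell\to\dots\to K_0$ along a longest path of $G$ and leave the other groups empty.

- $K_\ell$ is given by $a\le m^{-2}$ and $c\ge1-1/\ell$. Its measure $\nu$ is at least $1/(\ell m^2)$.
- For $0<i<\ell$, the group $K_i$ is given by $(i-1)/\ell\le c\le i/\ell$, together with $a\le\xi$ if $\ell-i$ is even and $a\ge1-\xi$ if $\ell-i$ is odd. Here $\xi\in(0,1/4]$ is small enough that these groups have total measure at most $e^{-L}$.
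- $K_0$ is the rest of $K$.

**The rewards.** For $\sigma\in\{\pm1\}$ and $\theta\in\{\pm1\}^m$, the mean reward is
$$r\Big(\sigma a-\frac{\ell-1}8\,c-su+\mathbf 1[\ell=1]\,\frac{\langle\theta,z\rangle}m\Big).$$
Its magnitude is at most $3rs\le1$, because $T\ge\ell^2d^5$.

For a distribution $\pi$ whose continuous part has density $f$, let $\bar f(v)$ be the average of $f$ over the depth-$v$ slice of $K_\ell$, taken with respect to the product law of the remaining variables. Then
$$\int_0^1\bar f(v)(m+1)v^m\,dv\le1/\nu. \tag{2}$$
Call $\pi$ *blocked* if it satisfies the following three conditions.

1. It has no atom outside $K_\ell$.
2. For every $y\notin K_\ell$, $f(y)\le2\bar f(u(y))$.
3. For every $y\in K_0$ with $u(y)\le1/2$, $f(y)\le2\bar f((1+\rho)u(y))$.

We first show that blocked distributions are costly and uninformative, and then that fairness forces an algorithm to use them.

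**Lemma 7.** If $\pi$ is blocked, then $\mathbb E_\pi a^2\le4m^{-4}+2\rho^2\,\mathbb E_\pi u$. When $\sigma=1$, a blocked $\pi$ has regret at least $r\ell/16$, and every $\pi$ has regret at least $rs\,\mathbb E_\pi u/2$.

*Proof.* By conditions 1 and 2 and inequality (2), any set $E$ that is defined by $(a,c)$ and disjoint from $K_\ell$ has $\pi(E)\le2\lambda(E)/\nu$. By conditions 1 and 3 and the substitution $v=(1+\rho)u$,
$$\pi\big(K_0\cap\{u\le1/2\}\big)\le2(1+\rho)^{-(m+1)}/\nu .$$
Both $(1-\rho)^{m+1}$ and $(1+\rho)^{-(m+1)}$ are at most $e^{-L}$. Hence each of the sets
$$\{a>\rho\},\qquad K_1\cup\dots\cup K_{\ell-1},\qquad K_0\cap\{u\le1/2\}$$
has mass at most $2e^{-L}/\nu\le m^{-4}$. Every other point either lies in $K_\ell$, where $a^2\le m^{-4}$, or has $u>1/2$ and $a\le\rho$. This proves the first claim.

When $\sigma=1$, the best reward is $r$ and the regret of a point is at least
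$$r\Big(1-a+\frac{\ell-1}8\,c+\frac{su}2\Big).$$
This proves the last claim. The expression is at least $r\ell/8$ on $K_\ell\cup\{u>1/2\}$, and a blocked $\pi$ gives this set mass at least $1/2$. ∎

**Lemma 8.** Let $\ell\ge2$. A distribution that is fair for both signs $\sigma$ is blocked.

*Proof.* Say that $y$ *forces* $x$ if $x$ is protected against $y$ and is at least as good for one of the signs. Then $p(x)\ge p(y)$ and $f(x)\ge f(y)$.

A point of $K_0$ forces every point of $K_1$ with the same depth and $c=0$. For $0<i<\ell$, a point $y\in K_i$ forces every $x\in K_{i+1}$ with $u(x)\le u(y)+1/(4s)$. Indeed, for the right sign the $a$-term gains at least $r/2$, while the $c$-term and the $u$-term each lose at most $r/4$.

Every point outside $K_\ell$ thus forces uncountably many points, so it cannot be an atom. Chaining at constant depth gives condition 2. A chain from $K_0$ to $K_\ell$ can increase the depth by any amount up to $(\ell-1)/(4s)\ge\rho$, and it can end anywhere in the resulting slice. This gives condition 3. ∎

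When $\ell=1$ there are no intermediate groups, and the uncertainty in $\theta$ takes their place.

**Lemma 9.** Let $\ell=1$, and let $\Theta(\pi)$ be the set of $\theta$ such that $\pi$ is fair for $(\sigma,\theta)=(-1,\theta)$. If $\Theta(\pi)$ has uniform measure at least $e^{-m/300}$, then $\pi$ is blocked.

*Proof.* Fix $y\in K_0$ with coordinates $u$ and $\zeta$. By Hoeffding's inequality, the set
$$\Theta'=\{\theta\in\Theta(\pi):\langle\theta,\zeta\rangle\le m/8\}$$
has measure at least $e^{-m/300}-e^{-m/128}\ge\frac12e^{-m/300}$.

A uniform sign vector is at Hamming distance at least $t$ from a set of measure $\mu$ with probability at most $e^{-t^2/m}/\mu$ [Ta95, Proposition 2.1.1]. Draw $\zeta'$ uniformly from $[-1,1]^m$. With probability at least
$$1-2e^{m/300-m/256}-e^{-m/32}\ge1/2,$$
its sign vector is within distance $m/16$ of some $\theta\in\Theta'$, and $\|\zeta'\|_1\ge3m/8$. For this $\theta$ we have $\langle\theta,\zeta'\rangle\ge m/4$.

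Let $x\in K_1$ have such a coordinate $\zeta'$ and depth $u(x)\le(1+\rho)u$. We have $a(x)<a(y)$. Also $(1+\rho)(s-\frac14)\le s-\frac18$, because $\rho s=1/8$. Under the parameter $(-1,\theta)$ it follows that
$$\frac{\langle\beta,x\rangle}r\ge-a(x)-u(x)\big(s-\tfrac14\big)\ge-a(y)-u\big(s-\tfrac18\big)\ge\frac{\langle\beta,y\rangle}r .$$
So $p(x)\ge p(y)$ and $f(x)\ge f(y)$ on at least half of every slice of $K_1$ of depth at most $(1+\rho)u$. This gives conditions 2 and 3. There are uncountably many such $x$, which gives condition 1. ∎

**Proof of Theorem 3.** Draw $\theta$ uniformly. Let $\tau$ be the first round $t$ in which $\pi_t$ is not blocked or $\sum_{t'\le t}\mathbb E_{\pi_{t'}}u>\rho T$. Let $F$ be the event that $\tau\le T$ and $\pi_\tau$ is not blocked.

For each $\theta$, Lemmas 1 and 7 bound the divergence between the two signs by
$$2r^2\big(4m^{-4}T+2\rho^3T\big)\le12r^2\rho^3T<1/32. \tag{3}$$
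We claim that $\mathbb P_{\sigma=1}(F)\le3/8$. For $\ell\ge2$, this follows from Lemmas 1 and 8.

For $\ell=1$, first take $\sigma=-1$, and let $\mathcal H$ be the stopped transcript. Since $z_i^2\le u$, Lemma 1 shows that flipping $\theta_i$ changes the law of $\mathcal H$ by divergence at most $2r^2\rho T/m^2$. The coordinates of $\theta$ are independent, so the mutual information satisfies
$$I(\theta;\mathcal H)\le\sum_iI(\theta_i;\mathcal H\mid\theta_{-i})\le\frac{2r^2\rho T}m=\frac m{800L^2}.$$
Let $E=F\cap\{\theta\in\Theta(\pi_\tau)\}$. By Lemma 9, $E$ has probability at most $e^{-m/300}$ under the product of the marginal laws of $\theta$ and $\mathcal H$. The data processing inequality then gives
$$\mathbb P_{\sigma=-1}(E)\le\frac{I(\theta;\mathcal H)+\ln2}{m/300}\le\frac18$$
for $m$ large. On $F\setminus E$ the algorithm is unfair for the true parameter, so $\mathbb P_{\sigma=-1}(F)\le\frac18+\delta\le\frac14$. By (3) and Lemma 1, $\mathbb P_{\sigma=1}(F)\le3/8$, as claimed.

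Now let $\sigma=1$. Outside $F$, either all $T$ distributions are blocked or $\sum_t\mathbb E_{\pi_t}u>\rho T$. Since $s\rho=\ell/8$, Lemma 7 shows in both cases that the regrets of the distributions $\pi_t$ sum to at least $r\ell T/16$. Hence, for some $\theta$,
$$R(T)\ge\frac58\cdot\frac{r\ell T}{16}=\Omega\big(\ell\rho^{-3/2}\sqrt T\big).$$
The theorem follows because $\rho=O(\log(d\ell)/d)$. ∎

### 7.5 Proofs from Section 6

**Proof of Theorem 4.** Let the cycle have length $q\ge1$. Cut $[0,1]^d$ along the second coordinate into $q$ slabs $K_i$ of equal width, indexed modulo $q$. Assign them to the groups on the cycle so that $K_{i+1}$ is protected against $K_i$. Let $\beta_\pm=(e_1\pm\epsilon e_2)/2$ with $\epsilon=1/(4\sqrt T)$.

Suppose that $\pi$ is fair for both parameters. If $y\in K_i$, $x\in K_{i+1}$ and $x_1\ge y_1-\epsilon|x_2-y_2|$, then $p(x)\ge p(y)$ and $f(x)\ge f(y)$. Every $y$ has uncountably many such $x$, so $\pi$ has no atoms.

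The next slab always contains points with $|x_2-y_2|\ge1/(3q)$. Each step can therefore lower the first coordinate by $\epsilon/(3q)$, or down to zero. From a point with first coordinate zero, we can step to every point of the next slab. Any point can thus reach any other, so $f$ is constant and $\pi$ is uniform.

Stop at the first nonuniform $\pi_t$. The divergence in Lemma 1 is at most $\epsilon^2T/2=1/32$. Under $\beta_+$, the algorithm therefore plays uniformly in all $T$ rounds with probability at least $5/8$. Uniform play has regret at least $1/4$ per round, so $R(T)\ge5T/32$. ∎
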